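# Eigenvalue condition numbers of singular matrix pencils under real randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three methods by Hochstenbach, Mehl, and Plestenjak use random matrices to turn a singular pencil into a regular one. Kressner and Plestenjak determined how this changes the condition number of a simple eigenvalue when the random matrices are complex, or when the pencil, the eigenvalue, and the random matrices are all real. We remove this restriction. For real random matrices and a nonreal eigenvalue of a real pencil, we find the exact distribution and show that the order of its left tail is determined by the minimal indices. We identify a pencil that is the worst among all pencils with the same rank deficiency, and deduce a tail bound that holds for every simple finite eigenvalue and is asymptotically sharp up to an absolute constant. We also solve the open problem of finding a tight simple bound for the $\delta$-weak condition number of a nonreal eigenvalue under real perturbations.

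**Keywords:** Singular pencil · Eigenvalue condition number · Weak condition number · Real perturbations · Random matrices

**Mathematics Subject Classification:** 65F15 · 15A22 · 15B52 · 60E15

## 1 Introduction

This work concerns the use of real random matrices for computing eigenvalues of an $n\times n$ singular pencil $A-\lambda B$. The *normal rank* of the pencil is $\max_{\zeta\in\mathbb C}\operatorname{rank}(A-\zeta B)=n-k$, where $k\ge1$. Its finite *eigenvalues* are the points at which the rank falls below $n-k$.

Hochstenbach, Mehl, and Plestenjak [8, 9] compute these eigenvalues from a regular pencil, obtained by modification, projection, or augmentation with two random $n\times k$ matrices $U,V$. The sensitivity of a simple eigenvalue $\lambda_0$ of the singular pencil is governed by a number $1/\gamma$. Kressner and Plestenjak [11] showed that its condition number $1/\widetilde\gamma$ in the regular pencil satisfies
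$$\widetilde\gamma=|\alpha||\beta|\,\gamma ,\tag{1}$$
with independent random factors $|\alpha|,|\beta|\le1$. Their main result states that $|\alpha|^2,|\beta|^2\sim\mathrm{Beta}(1,k)$ for complex $U,V$. For real $U,V$, it states that $|\alpha|^2,|\beta|^2\sim\mathrm{Beta}(1/2,k/2)$, provided that $A$, $B$, and $\lambda_0$ are real. In the second case they deduce
$$\mathbb P(|\alpha||\beta|<t)\le\frac{2k}{\pi}\,t\ln\frac1t+\mathcal O(t).\tag{2}$$

A real pencil usually has nonreal eigenvalues as well, and these results say nothing about them when $U,V$ are real. Experiments in [11] indicate that the distribution then depends on more than the Kronecker form. The corresponding gap for unstructured perturbations is posed as an open problem in [11, Section 5] and [12, Remark 2.6]: no tight bound was known for the weak condition number of a nonreal eigenvalue under real perturbations.

Our goal is to close both gaps. For real $U,V$ we obtain the missing distribution (Proposition 1) and determine the worst pencil (Theorem 1). It follows that, for every pencil and every simple finite eigenvalue,
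$$\mathbb P(|\alpha||\beta|\le t)\le \mathrm e\,kt\Big(1+\ln\frac1{kt}\Big),\qquad 0<t\le\frac1k .\tag{3}$$
A real eigenvalue is not the worst case. In fact, (2) can fail for nonreal eigenvalues whenever $k\ge3$ (Theorem 2 and Remark 1). On the other hand, if a real pencil has at least two positive minimal indices on each side, then the tail at a nonreal eigenvalue has the same order as for complex $U,V$ (Theorem 3). Finally, Theorem 4 bounds the real weak condition number from both sides. Its upper bound is attained, up to an absolute constant, for all values of the parameters.

**Related work.** Weak condition numbers were introduced by Lotz and Noferini [13], building on the expansion in [5], and studied further in [12]; see [6, Section 14.4.1] for a recent survey. The arguments in [11–13] use unitary or orthogonal invariance, which is lost when a real random matrix acts on a complex subspace. Byers and Kressner [3] compared real and complex worst-case condition numbers for the standard eigenvalue problem. Real Gaussian matrices with complex shifts are studied in [2, 4]. The transition at imaginary part $N^{-1/2}$ found in [4] for $N\times N$ matrices resembles the one in Theorem 4.

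Our density computation is an instance of the Kac–Rice method [1]. Macdonald [14] studied the related density of complex zeros of real Gaussian polynomial systems, and Fyodorov [7] applied a Kac–Rice approach to matrices interpolating between the real and complex Ginibre ensembles. The main new ingredient here is the comparison in Proposition 2.

**Outline.** Sections 2 and 3 recall the perturbation theory and the three methods. Section 4 analyzes $|\alpha|$, $|\beta|$, and their product. Section 5 treats weak condition numbers.

## 2 Preliminaries

### 2.1 Reducing subspaces and eigenvectors

Throughout, $\lambda_0$ is a simple finite eigenvalue of $A-\lambda B$, with $A,B\in\mathbb C^{n\times n}$ unless stated otherwise. We use the following facts from [5] and [11, Sections 2 and 4].

The kernels of $A-\lambda_0B$ and $(A-\lambda_0B)^*$ have dimension $k+1$. They have orthonormal bases $X=[X_1\ x]$ and $Y=[Y_1\ y]$, where the $k$ columns of $X_1$ and $Y_1$ span the intersections with the right and left minimal reducing subspaces. We have $Y^*BX_1=0$ and $Y_1^*BX=0$, and
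$$\gamma:=|y^*Bx|\,(1+|\lambda_0|^2)^{-1/2}>0 .$$

Let $\ell_R$ and $\ell_L$ be the numbers of *positive* right and left minimal indices. By the Kronecker form, $\ker A\cap\ker B$ has dimension $k-\ell_R$ and lies in the range of $X_1$. The analogous statement holds on the left.

### 2.2 Eigenvalue perturbation theory

Consider $A+\epsilon E-\lambda(B+\epsilon F)$ with $\|E\|_F^2+\|F\|_F^2=1$. By [5, Corollary 2], this pencil has an eigenvalue at distance $\sigma_{E,F}\,\epsilon+\mathcal O(\epsilon^2)$ from $\lambda_0$, where
$$\sigma_{E,F}=\left|\frac{\det(Y^*(E-\lambda_0F)X)}{y^*Bx\cdot\det(Y_1^*(E-\lambda_0F)X_1)}\right|,\tag{4}$$
provided that the denominator is nonzero. Following [13], the *real $\delta$-weak condition number* is
$$\kappa_w^{\mathbb R}(\lambda_0;\delta)=\inf\{t:\ \mathbb P(\sigma_{E,F}\ge t)\le\delta\},$$
where $(E,F)$ is uniform on the unit sphere of $\mathbb R^{2n^2}$. Its counterpart for the complex sphere is at most $\sqrt{k/(2\delta)}/(n\gamma)$ when $\delta\le k/(2n^2)$; see [13, Theorem 5.1].

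## 3 Randomized numerical methods

Let $U,V$ be $n\times k$ matrices with orthonormal columns. The method of [8] uses the pencil
$$A-\lambda B+\tau\,U(D_A-\lambda D_B)V^*,\qquad\tau\ne0,\tag{5}$$
with diagonal $k\times k$ matrices $D_A,D_B$. We assume that $D_A-\lambda_0D_B$ is invertible. The methods of [9] use
$$U_\perp^*(A-\lambda B)V_\perp\qquad\text{and}\qquad\begin{bmatrix}A-\lambda B&U(T_A-\lambda T_B)\\(S_A-\lambda S_B)V^*&0\end{bmatrix},$$
where $[U\ U_\perp]$ and $[V\ V_\perp]$ are unitary and $S_A,S_B,T_A,T_B$ are diagonal. We assume that $S_A-\lambda_0S_B$ and $T_A-\lambda_0T_B$ are invertible.

The next lemma is the reduction made in [11]. We include a proof to make clear that it applies to real $U,V$.

**Lemma 1.** *Let $V^*X_1$ and $U^*Y_1$ be invertible, and let $\alpha$ and $\beta$ be the last entries of unit null vectors of $V^*X$ and $U^*Y$. Then each of the three pencils is regular and has $\lambda_0$ as a simple eigenvalue, with absolute condition number $1/\widetilde\gamma$ given by (1).*

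*Proof.* Let $\widetilde x$ be a unit null vector of (5) at $\lambda_0$. Multiplying by $Y_1^*$ gives $V^*\widetilde x=0$, and hence $(A-\lambda_0B)\widetilde x=0$. The kernel is therefore the line $X\ker(V^*X)$. Likewise, the left kernel is the line $Y\ker(U^*Y)$, spanned by a unit vector $\widetilde y$. Now
$$|\widetilde y^*(B+\tau UD_BV^*)\widetilde x|=|\alpha||\beta||y^*Bx|\ne0 .$$
Thus the determinant of (5) has a simple zero at $\lambda_0$. Dividing by $(1+|\lambda_0|^2)^{1/2}$ gives the reciprocal condition number.

For the other two pencils, the kernel equations contain a relation $(A-\lambda_0B)z=Uv$ with $V^*z=0$. Multiplying by $Y_1^*$ gives $v=0$, and the same argument applies. ∎

The following pencil will turn out to be extremal.

**Example 1.** For $n\ge k+2$ and $\lambda_0=a+\mathrm ib$ with $b\ne0$, let
$$A=\begin{bmatrix}a&b\\-b&a\end{bmatrix}\oplus I_{n-k-2}\oplus0_k,\qquad B=I_2\oplus0_{n-2}.$$
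Here $X_1=Y_1$ consists of the last $k$ coordinate vectors, and $x=y=(e_1+\mathrm ie_2)/\sqrt2$. Hence $X^TX=Y^TY=I_k\oplus0$.

## 4 Probabilistic analysis

From now on, $U,V$ are independent and uniformly distributed among the **real** $n\times k$ matrices with orthonormal columns. In particular, $|\alpha|$ and $|\beta|$ are independent.

### 4.1 Preliminary results

Let $D,C$ be complex symmetric matrices of spectral norm at most one. We write $M\sim\mathcal G(D,C)$ if the real and imaginary parts of $M$ are jointly centered Gaussian with
$$\mathbb E[m_{ij}\overline m_{i'j'}]=\delta_{ii'}\delta_{jj'},\qquad\mathbb E[m_{ij}m_{i'j'}]=D_{ii'}C_{jj'} .$$
A standard real Gaussian matrix has law $\mathcal G(I,I)$, and a standard complex one has law $\mathcal G(0,0)$. If $P,Q$ have orthonormal columns, then
$$P^TMQ\sim\mathcal G(P^TDP,\,Q^TCQ).\tag{6}$$

By the Takagi factorization [10], unitary $P,Q$ reduce $D,C$ to the diagonal matrices of their singular values $d_i,s_j$. The entries of $M$ then become independent, with independent real and imaginary parts of variances $(1\pm d_is_j)/2$. This shows that the law exists, that it has a density if $\|D\|<1$, and that square matrices with such a law are almost surely invertible.

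The matrix $V$ can be generated as the orthonormal QR factor of a standard real Gaussian matrix $\Omega$. Then $V^*X$ has the same kernel as
$$\Omega^TX\sim\mathcal G(I_k,X^TX),\tag{7}$$
and similarly for $U^*Y$. In particular, Lemma 1 applies almost surely.

For a $k\times(k+1)$ matrix $M\sim\mathcal G(D,C)$, let $\widehat c$ be a unit null vector multiplied by an independent uniform phase. We write $\alpha=\widehat c_{k+1}$, which is consistent with (7). Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb C^{k+1}$, and put
$$\rho=\rho(c)=|c^TCc| .$$
For each unit vector $c$, choose $Z$ such that $[Z\ c]$ is unitary and $r:=Z^TCc$ is a multiple of $e_1$. Then $\|r\|^2=\|Cc\|^2-\rho^2$.

We need the following elementary case of the Kac–Rice formula.

**Lemma 2.** *Let $N\sim\mathcal G(D,C)$, $\|D\|<1$, have $k+1$ columns and at least $k$ rows. Let $M$ consist of its first $k$ rows, and let $\varrho(c)$ be the density of $Mc$ at zero. If $f(c,N)\ge0$ does not depend on the phase of $c$, then*
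$$\mathbb E f(\widehat c,N)=\frac{\pi^k}{k!}\int\varrho(c)\,\mathbb E\big[f(c,N)\,|\det(MZ)|^2\ \big|\ Mc=0\big]\,\mathrm d\nu(c).$$

*Proof.* Write $M=[M_1\ m]$. For $w\in\mathbb C^k$, put $v=[w^T\ 1]^T$ and $c=v/\|v\|$. The substitution $m=-M_1w$ has real Jacobian $|\det M_1|^2$, while replacing $m$ by $Mv$ preserves volume. Therefore
$$\mathbb Ef(\widehat c,N)=\int_{\mathbb C^k}\|v\|^{-2k}\varrho(c)\,\mathbb E\big[f(c,N)|\det M_1|^2\ \big|\ Mc=0\big]\,\mathrm dw .$$
If $Mc=0$, then $M=MZZ^*$, and so $|\det M_1|=|\det(MZ)|/\|v\|$. Finally, the image of $\nu$ in the coordinates $w$ is $k!\,\pi^{-k}\|v\|^{-2k-2}\,\mathrm dw$. ∎

**Lemma 3.** *Let $M\sim\mathcal G(D,C)$ be $k\times(k+1)$ with $\|D\|<1$, and put $\Phi(u)=\prod_i(1-d_i^2u)^{-1/2}$. The density of $\widehat c$ with respect to $\nu$ is*
$$p(c)=\frac{\Phi(\rho^2)}k\sum_{i=1}^k\frac{1-d_i^2\|Cc\|^2}{1-d_i^2\rho^2}=\Phi(\rho^2)-\frac2k\big(\|Cc\|^2-\rho^2\big)\Phi'(\rho^2).\tag{8}$$

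*Proof.* By (6), we may take $D=\operatorname{diag}(d_i)$, so that the rows of $M$ are independent. The entries of $\xi=Mc$ satisfy $\mathbb E|\xi_i|^2=1$ and $\mathbb E\xi_i^2=d_ic^TCc=:\vartheta_i$. Hence $\varrho(c)=\pi^{-k}\Phi(\rho^2)$.

Let $\zeta_i^T$ be row $i$ of $MZ$. Then $\mathbb E[\zeta_i\overline\xi_i]=0$ and $\mathbb E[\zeta_i\xi_i]=d_ir$. Consequently,
$$\zeta_i'=\zeta_i-d_ir\,\frac{\overline\xi_i-\overline\vartheta_i\xi_i}{1-|\vartheta_i|^2}$$
is uncorrelated with both $\xi_i$ and $\overline\xi_i$, and hence independent of $\xi_i$. Its covariance is
$$\mathbb E[\zeta_i'\zeta_i'^*]=I-\frac{d_i^2\,rr^*}{1-d_i^2\rho^2}=\operatorname{diag}\Big(\frac{1-d_i^2\|Cc\|^2}{1-d_i^2\rho^2},1,\dots,1\Big).$$
Given $\xi=0$, distinct terms in the Leibniz expansion of $\det(MZ)$ are thus orthogonal in $L^2$. It follows that
$$\mathbb E\big[|\det(MZ)|^2\ \big|\ \xi=0\big]=(k-1)!\sum_i\frac{1-d_i^2\|Cc\|^2}{1-d_i^2\rho^2}.$$
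Lemma 2 gives the first expression in (8). The second follows from $2\Phi'(u)/\Phi(u)=\sum_id_i^2/(1-d_i^2u)$. ∎

To include $\|D\|=1$, we use an independent standard complex Gaussian matrix $G$ and the approximation
$$M_\epsilon=\sqrt{1-\epsilon}\,M+\sqrt\epsilon\,G\sim\mathcal G((1-\epsilon)D,C).\tag{9}$$
Since $M$ has rank $k$, the kernel of $M_\epsilon$ converges almost surely to that of $M$ as $\epsilon\to0$.

### 4.2 Statistics of $|\alpha|$ and $|\beta|$

In view of (7), the next result gives the distribution of $|\alpha|$ for $C=X^TX$, and that of $|\beta|$ for $C=Y^TY$.

**Proposition 1.** *If $M\sim\mathcal G(I_k,C)$ is $k\times(k+1)$ and $C$ is not unitary, then $\widehat c$ has the density*
$$p_C(c)=\frac{1-\|Cc\|^2}{(1-|c^TCc|^2)^{k/2+1}}\tag{10}$$
*with respect to $\nu$. This applies whenever $A,B$ are real and $\lambda_0\notin\mathbb R$. In that case $X_1$ can be chosen so that*
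$$X^TX=I_{k-\ell_R}\oplus C',\qquad\|C'\|<1.\tag{11}$$

*Proof.* On the open set $\{\rho<1\}$, the densities (8) for $M_\epsilon$ converge locally uniformly to (10). It remains to show that $\rho(\widehat c)<1$ almost surely. Take $C$ diagonal and nonnegative. If $\rho(c)=1$, then $c$ is supported on the coordinates with $s_j=1$. There are at most $k$ of these, and the corresponding columns of $M$ are almost surely linearly independent. This proves (10).

Now let $A,B$ be real and $\lambda_0\notin\mathbb R$. A real vector lies in $\ker(A-\lambda_0B)$ exactly when it lies in $\ker A\cap\ker B$. Begin $X_1$ with a real orthonormal basis of this common kernel, and let $X'$ contain the remaining columns of $X$. This gives the block form in (11), with $C'=X'^TX'$.

If $\|C'\|=1$, the Takagi factorization gives a unit vector $z$ in the range of $X'$ with $z^Tz=1$. Such a vector is real. It would then lie in the common kernel and be orthogonal to it, which is impossible. ∎

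We next remove the dependence on $C$. Let $(a)_m$ denote the rising factorial, and put
$$h_k=\sqrt\pi\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)},\qquad q_m=\frac{(k/2)_m}{((k+1)/2)_m}=\frac{h_k}{h_{k+2m}} .$$
For $0\le\theta\le1$ and $0<s\le1$, define
$$P_\theta(s)=1-(1-s)^k+s(1-s)^{k-1}\sum_{m\ge1}q_m\theta^{2m}(1-s)^{2m}.\tag{12}$$
For a square matrix $H$, let $a_m(H)$ be the coefficient of $u^m$ in $\det(I-uH^*H)^{-1/2}$. This coefficient is nonnegative and nondecreasing in each singular value of $H$, and $a_m(\theta I_k)=\theta^{2m}(k/2)_m/m!$.

**Proposition 2.** *Let $M\sim\mathcal G(D,C)$ be $k\times(k+1)$ with $\|D\|\le\theta\le1$, and let $C_1$ be the leading $k\times k$ block of $C$.*

*a) If $C=C_1\oplus0$, then for $0<s\le1$,*
$$\mathbb P(|\alpha|^2\le s)=1-(1-s)^k+s(1-s)^{k-1}\sum_{m\ge1}\frac{m!^2\,a_m(D)\,a_m(C_1)}{(k/2)_m((k+1)/2)_m}(1-s)^{2m}.\tag{13}$$
*For $D=\theta I_k$ and $C_1=I_k$, this equals $P_\theta(s)$. We denote the corresponding random variable $|\alpha|$ by $\alpha_\theta$.*

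*b) For arbitrary $C$ and every $t>0$,*
$$\mathbb E\ln^+\frac t{|\alpha|}\le\mathbb E\ln^+\frac t{\alpha_\theta},\tag{14}$$
*where $\ln^+=\max\{\ln,0\}$.*

*Proof.* Assume first that $\|D\|<1$, and put $b_m=a_m(D)$. The series $\Phi(u)=\sum b_mu^m$ has radius of convergence greater than one, which justifies the termwise operations below.

*Step 1: the density is a Laplacian.* The function $|c^TCc|^{2m}$ on $\mathbb R^{2k+2}$ is homogeneous of degree $4m$. Its Euclidean Laplacian is $16m^2\rho^{2m-2}\|Cc\|^2$. Its spherical Laplacian is therefore
$$\Delta\rho^{2m}=16m^2\rho^{2m-2}\big(\|Cc\|^2-\rho^2\big)-8mk\rho^{2m}.$$
Comparison with (8) gives
$$p=1-\frac1{8k}\Delta\Psi,\qquad\Psi=\sum_{m\ge1}\frac{b_m}m\rho^{2m}.$$

Let $\psi(s)$ and $\mu_m(s)$ be the averages of $\Psi$ and $\rho^{2m}$ over the set $\{|c_{k+1}|^2=s\}$. These are averages over the isometry group $\mathrm U(k)\times\mathrm U(1)$, so averaging commutes with $\Delta$. On functions of $s$,
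$$\Delta\psi=4(1-s)^{1-k}\big(s(1-s)^k\psi'\big)' .$$
Under $\nu$, the variable $s$ has density $k(1-s)^{k-1}$. Since $\Psi$ is smooth, $\psi$ is Lipschitz in $\sqrt s$ near zero, so $s\psi'(s)\to0$. Integration yields
$$P(s):=\mathbb P(|\alpha|^2\le s)=1-(1-s)^k-\tfrac12s(1-s)^k\psi'(s).\tag{15}$$

*Step 2: proof of a).* If $C=C_1\oplus0$, then $\mu_m(s)=(1-s)^{2m}\mu_m(0)$. To compute $\mu_m(0)$, take $C_1=\operatorname{diag}(s_j)$ and a standard complex Gaussian vector $g\in\mathbb C^k$. Orthogonality of monomials gives
$$\mathbb E|g^TC_1g|^{2m}=m!^2\sum_{m_1+\dots+m_k=m}\ \prod_j\binom{2m_j}{m_j}s_j^{2m_j}=4^mm!^2a_m(C_1).$$
We obtain $\mu_m(0)$ by dividing by $\mathbb E\|g\|^{4m}=(k)_{2m}=4^m(k/2)_m((k+1)/2)_m$. Substitution in (15) proves (13).

*Step 3: proof of b).* Let $P^0$ and $\psi^0$ be the functions belonging to $C_1\oplus0$. Write $c=(\sqrt{1-s}\,w,\sqrt s\,\mathrm e^{\mathrm i\phi})$ with $\|w\|=1$. Then $(c^TCc)^m$ is a polynomial in $\mathrm e^{\mathrm i\phi}$ with constant term $(1-s)^m(w^TC_1w)^m$. By Parseval's identity,
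$$\mu_m(s)\ge(1-s)^{2m}\mu_m(0).$$
Hence $\chi=\psi-\psi^0$ is nonnegative and $\chi(0)=0$. By (15) and integration by parts, for $0<u\le1$,
$$\int_0^u\frac{P(s)-P^0(s)}s\,\mathrm ds=-\frac12(1-u)^k\chi(u)-\frac k2\int_0^u(1-s)^{k-1}\chi(s)\,\mathrm ds\le0 .$$
Moreover, $P^0\le P_\theta$ by (13) and the monotonicity of $a_m$. Since
$$\int_0^{t^2}\frac{P(s)}s\,\mathrm ds=2\,\mathbb E\ln^+\frac t{|\alpha|},$$
we obtain (14) for $t\le1$. For $t>1$, both sides of (14) exceed their values at $t=1$ by $\ln t$.

Finally, if $\|D\|=1$, apply these results to (9). Part a) follows by monotone convergence of the series, whose limit is continuous for $s>0$. Part b) follows from Fatou's lemma. ∎

To estimate $P_\theta$, we use
$$k\le h_k^2\le2k-1.\tag{16}$$
Indeed, $h_1=1$, $h_2=\pi/2$, and $h_{k+2}=h_k(k+1)/k$. Thus $h_k^2/k$ increases when $k$ increases by two, which gives the lower bound. For $k\ge3$, the inequality $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$ gives $h_k^2\le\pi k/2\le2k-1$.

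**Lemma 4.** *Let $\eta=\sqrt{1-\theta^2}$ and $\Lambda=k+\sqrt{2k}/\eta$, with $\Lambda=\infty$ if $\eta=0$. Then:*

*a) $P_\theta(t^2)\le\min\{\sqrt k\,t,\Lambda t^2\}$ for $0<t\le1$;*

*b) $P_\theta(t^2)\ge c_0\min\{\sqrt k\,t,\Lambda t^2\}$ for $0<t\le1/\sqrt k$, where $c_0\in(0,1)$ is an absolute constant;*

*c) $P_1(t^2)=h_kt/\sqrt2+\mathcal O(t^2)$ as $t\to0$.*

*Proof.* Put $s=t^2$, $v=1-s$, and $K(v)=\sum_{m\ge0}q_mv^{k-1+2m}$. Then $P_1(s)=1-v^{k-1}+(1-v)K(v)$. The recurrence $(k+1+2m)q_{m+1}=(k+2m)q_m$ gives
$$\big(\sqrt{1-v^2}\,K(v)\big)'=\frac{(k-1)v^{k-2}}{\sqrt{1-v^2}} .$$
For $k\ge2$, we have $K(0)=0$, and the right-hand side has integral $h_k$ over $[0,1]$. Therefore
$$P_1(t^2)=\frac{h_kt}{\sqrt{2-t^2}}-(k-1)\int_v^1w^{k-2}\left[\sqrt{\frac{1-v}{1+v}}\,\frac1{\sqrt{1-w^2}}-1\right]\mathrm dw .\tag{17}$$
For $k=1$, we have $K(v)=(1-v^2)^{-1/2}$, and (17) holds without its last term. The integral is $\mathcal O(t^2)$, which proves c).

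With $v=\cos\phi$, the bracket in (17) has integral $\tan(\phi/2)(\phi-\sin\phi)\ge0$ over $[v,1]$. For $k\ge2$, both the bracket and $w^{k-2}$ are nondecreasing in $w$. By Chebyshev's integral inequality, the integral in (17) is nonnegative. For $t^2\le1/k$, (16) now gives
$$P_\theta(t^2)\le P_1(t^2)\le\frac{h_kt}{\sqrt{2-1/k}}\le\sqrt k\,t .$$
For $t^2>1/k$, the bound $P_\theta(t^2)\le\sqrt k\,t$ is trivial.

Since $h_j$ increases with $j$, we also have $q_m\le h_k/h_{1+2m}=h_k(1/2)_m/m!$. Hence $\sum q_m\theta^{2m}\le h_k/\eta$, and (12) gives $P_\theta(s)\le\Lambda s$. This proves a).

For b), let $ks\le1$ and $\epsilon=\max\{s,\eta^2\}$. Then
$$\min\{\sqrt{ks},\Lambda s\}\le ks+s\sqrt{2k/\epsilon},\qquad1-(1-s)^k\ge ks/2 .$$
These inequalities suffice if $\epsilon\ge1/(2k)$. Otherwise, consider the terms of (12) with $1\le m\le1/\epsilon$. There are at least $1/(2\epsilon)$ of them. For each one, (16) gives $q_m\ge\sqrt{k\epsilon/5}$, and
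$$\theta^{2m}(1-s)^{2m+k-1}\ge(1-\epsilon)^{4/\epsilon}\ge4^{-4}.$$
Together they contribute at least an absolute constant times $s\sqrt{k/\epsilon}$. ∎

### 4.3 Statistics of $|\alpha|\cdot|\beta|$

Let $\alpha_\star,\beta_\star$ be independent copies of $\alpha_\theta$ for $\theta=1$. The following theorem shows that Example 1 maximizes the logarithmic loss $\ln(\gamma/\widetilde\gamma)$ in the increasing convex order [15].

**Theorem 1.** *Let $\lambda_0\in\mathbb C$ be a simple eigenvalue of a real or complex $n\times n$ pencil of normal rank $n-k$. For each of the three methods with real $U,V$, and every nondecreasing convex function $\varphi$ on $[0,\infty)$,*
$$\mathbb E\,\varphi\Big(\ln\frac\gamma{\widetilde\gamma}\Big)\le\mathbb E\,\varphi\Big(\ln\frac1{\alpha_\star\beta_\star}\Big).$$
*Equality holds for Example 1. In particular, $\mathbb E\ln(\gamma/\widetilde\gamma)\le\ln k+2$.*

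*Proof.* Take $|\alpha|,|\beta|,\alpha_\star,\beta_\star$ independent. By (7), we may apply (14) with $\theta=1$ to one factor while conditioning on the other. This gives
$$\mathbb E\ln^+\frac t{|\alpha||\beta|}\le\mathbb E\ln^+\frac t{\alpha_\star|\beta|}\le\mathbb E\ln^+\frac t{\alpha_\star\beta_\star}.\tag{18}$$
Thus the claim holds for $\varphi(z)=\max\{z-u,0\}$ with $u\ge0$. Every admissible $\varphi$ is a constant plus a nonnegative mixture of these functions. Equality for Example 1 follows from Proposition 2a).

By Lemma 4a), $\sqrt k\,\alpha_\star$ and $\sqrt k\,\beta_\star$ stochastically dominate independent uniform variables $u_1,u_2$ on $[0,1]$. The last claim follows from $\mathbb E\ln(1/u_i)=1$. ∎

### 4.4 Bounds on the left tail of $|\alpha|\cdot|\beta|$

**Theorem 2.** *Under the assumptions of Theorem 1, the bound (3) holds. For Example 1,*
$$\mathbb P(|\alpha||\beta|\le t)=\frac{h_k^2}2\,t\ln\frac1t+\mathcal O(t),\qquad t\to0 .\tag{19}$$
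*Hence, for every $k$, (3) is asymptotically sharp up to a factor of at most $2\mathrm e$.*

*Proof.* For $0<v\le1$ we have $\mathbb P(u_1u_2\le v)=v(1-\ln v)$. If $\mathrm ekt\le1$, then (18) gives
$$\mathbb P(|\alpha||\beta|\le t)\le\mathbb E\ln^+\frac{\mathrm et}{|\alpha||\beta|}\le\mathbb E\ln^+\frac{\mathrm ekt}{u_1u_2}=\int_0^{\mathrm ekt}(1-\ln v)\,\mathrm dv=\mathrm ekt\,\big(1-\ln(kt)\big).$$
If $1/\mathrm e\le kt\le1$, the right-hand side of (3) exceeds one.

For (19), put $\mu=h_k/\sqrt2$. By Lemma 4c) and integration by parts,
$$\mathbb E[\beta_\star^{-1};\beta_\star>t]=\mu\ln(1/t)+\mathcal O(1),\qquad\mathbb E[\beta_\star^{-2};\beta_\star>t]=\mathcal O(1/t).$$
Conditioning on $\beta_\star$ and using Lemma 4c) again, we obtain
$$\mathbb P(\alpha_\star\beta_\star\le t)=\mathbb P(\beta_\star\le t)+\mu t\,\mathbb E[\beta_\star^{-1};\beta_\star>t]+\mathcal O\big(t^2\,\mathbb E[\beta_\star^{-2};\beta_\star>t]\big),$$
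which is (19). The last claim follows from $h_k^2\ge k$. ∎

**Remark 1.** Both $h_3^2/3=4/3$ and $h_4^2/4=9\pi^2/64$ exceed $4/\pi$. Therefore $h_k^2/2>2k/\pi$ for all $k\ge3$. For these $k$, Example 1 shows that (2) does not extend to nonreal eigenvalues.

For an individual pencil, the tail can be much lighter. We write $f\asymp g$ if $f/g$ lies between two positive constants, which may depend on the pencil.

**Theorem 3.** *Let $A,B$ be real and let $\lambda_0\notin\mathbb R$ be a simple eigenvalue. For real $U,V$, as $t\to0$,*
$$\mathbb P(|\alpha||\beta|\le t)\asymp\begin{cases}t\ln(1/t)&\text{if }\ell_R=\ell_L=0,\\ t&\text{if exactly one of }\ell_R,\ell_L\text{ is zero},\\ t^2\ln^{1+j}(1/t)&\text{if }\ell_R,\ell_L\ge1 .\end{cases}$$
*Here $j=0$ if $k=1$. Otherwise, $j\in\{0,1,2\}$ counts how many of $\ell_R,\ell_L$ equal one.*

*Proof.* Put $d=k-\ell_R$ and split the unit vector $c=(u,v)$ according to (11). Then $1-\|Cc\|^2\asymp\|v\|^2$. Moreover,
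$$\big|\rho-|u^Tu|\big|\le\|C'\|\|v\|^2\le\|C'\|\big(1-|u^Tu|\big),$$
so $1-\rho^2\asymp1-|u^Tu|^2$. By (10), $p_C\asymp p_{I_d\oplus0}$ uniformly in $c$. We may therefore replace $C$ by $I_d\oplus0$.

The coefficients in (13) now equal $(d/2)_m/((k+1)/2)_m$. They vanish if $d=0$ and have order $m^{-(\ell_R+1)/2}$ otherwise. Summing the series gives
$$\mathbb P(|\alpha|\le t)\asymp\begin{cases}t&\text{if }\ell_R=0,\\t^2\ln(1/t)&\text{if }\ell_R=1<k,\\t^2&\text{otherwise.}\end{cases}$$
In these three cases, the tail of $-\ln|\alpha|$ is comparable on the whole real line to that of a gamma variable with (shape, rate) equal to $(1,1)$, $(2,2)$, and $(1,2)$, respectively. The same holds for $-\ln|\beta|$ with $\ell_L$ in place of $\ell_R$.

Conditioning shows that comparability of tails is preserved under independent sums. For gamma variables with equal rates, the shapes add. If the rates are $1$ and $2$, the sum has a tail of order $\mathrm e^{-z}$. Setting $z=\ln(1/t)$ proves the theorem. ∎

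**Summary.** With real $U,V$, each simple finite eigenvalue satisfies
$$\frac1\gamma\le\frac1{\widetilde\gamma}\le\frac k{v\gamma}$$
with probability at least $1-\mathrm ev(1-\ln v)$, for every $0<v\le1$.

## 5 Weak condition numbers for real perturbations

### 5.1 Preliminary results

The quotient of determinants in (4) is a Schur complement. Let $N\sim\mathcal G(D,C)$ be $(k+1)\times(k+1)$ with $\|D\|<1$. Denote leading $k\times k$ blocks by $N_1,D_1,C_1$. The first $k$ rows of $N$ form a matrix $M\sim\mathcal G(D_1,C)$. In this section, $\widehat c$ and $\alpha$ refer to this $M$.

We have $N\widehat c=\omega e_{k+1}$ for a scalar $\omega$. By Cramer's rule,
$$S:=\left|\frac{\det N}{\det N_1}\right|=\frac{|\omega|}{|\alpha|}.\tag{20}$$
In general, $\omega$ and $\alpha$ are dependent. The next lemma controls this dependence.

**Lemma 5.** *Almost surely, $\mathbb E\big[|\omega|^4\ \big|\ |\alpha|\big]\le18$.*

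*Proof.* Fix $c$ and put $\xi=Nc$. By Lemma 2, it suffices to show that
$$\mathbb E\big[|\xi_{k+1}|^4|\det(MZ)|^2\ \big|\ Mc=0\big]\le18\,\mathbb E\big[|\det(MZ)|^2\ \big|\ Mc=0\big].$$
Since $Z^TCc$ is a multiple of $e_1$, (6) shows that columns $2,\dots,k$ of $NZ$ are independent of $\xi$. Gaussian regression gives $NZ=L(\xi)e_1^T+N'$, where $L$ is real-linear and $N'$ is independent of $\xi$. For fixed $N'$, the function $f(\xi)=\det(MZ)$ is therefore real-affine.

Condition on $N'$ and on $Mc=0$. Then $\xi$ remains centered Gaussian, with $\mathbb E|\xi_{k+1}|^2\le1$. The Gaussian moment formulas, applied to real and imaginary parts, and Minkowski's inequality give
$$\mathbb E|\xi_{k+1}|^8\le105,\qquad(\mathbb E|f|^4)^{1/2}\le\sqrt3\,\mathbb E|f|^2 .$$
By Cauchy–Schwarz, $\mathbb E[|\xi_{k+1}|^4|f|^2]\le\sqrt{315}\,\mathbb E|f|^2$. Averaging over $N'$ completes the proof. ∎

**Lemma 6.** *We have $\mathbb E\ln S\ge\ln(\sqrt k/4)$.*

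*Proof.* The finite quantity $J(D,C)=\mathbb E\ln|\det N|$ depends only on the singular values of $D$ and $C$. Take $C=\operatorname{diag}(s_j)$, so that the columns of $N$ are independent.

Condition on all columns except column $j$, and let $v$ be the vector of cofactors of that column. Then $\det N=\|v\|\xi$, where $\xi$ is centered Gaussian with $\mathbb E|\xi|^2=1$ and
$$\vartheta:=|\mathbb E\xi^2|=s_j|v^TDv|/\|v\|^2 .$$
In polar coordinates,
$$\mathbb E\ln|\xi|=\text{const}+\frac1{4\pi}\int_0^{2\pi}\ln(1+\vartheta\cos2\phi)\,\mathrm d\phi=\text{const}+\frac12\ln\frac{1+\sqrt{1-\vartheta^2}}2 .$$
Thus $J$ is nonincreasing in each $s_j$, and it changes by at most $\frac12\ln2$ as $s_j$ ranges over $[0,1]$.

Order singular values decreasingly. Deleting a row and a column gives the interlacing inequality $s_{j+2}(C)\le s_j(C_1)$ [10]. The singular values of $C$ are therefore bounded entrywise by
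$$\big(1,1,s_1(C_1),\dots,s_{k-1}(C_1)\big).$$
Up to order, this list differs from the singular values of $C_1\oplus0$ in at most two entries. Hence $J(D,C)\ge J(D,C_1\oplus0)-\ln2$. Applying the same argument to the transpose, we get
$$J(D,C)\ge J(D_1\oplus0,C_1\oplus0)-\ln4 .$$

The law of $N_1$ is the same in both models. It thus suffices to prove $\mathbb E\ln S\ge\frac12\ln k$ for $\mathcal G(D_1\oplus0,C_1\oplus0)$. In that model, the last row of $N$ is standard complex Gaussian and independent of $M$. Hence $\mathbb E\ln|\omega|^2=-\gamma_{\mathrm E}$, where $\gamma_{\mathrm E}$ is Euler's constant. By (13),
$$\mathbb E\ln|\alpha|^{-2}\ge\int_0^1\frac{1-(1-s)^k}s\,\mathrm ds=\sum_{i=1}^k\frac1i\ge\ln k+\gamma_{\mathrm E}.$$
Now use (20). ∎

### 5.2 Bounds on the weak condition number

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\lambda_0\notin\mathbb R$ be a simple eigenvalue of an $n\times n$ pencil of normal rank $n-k$, and let $0<\delta\le1/2$. Put*
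$$\eta=\frac{2|\operatorname{Im}\lambda_0|}{1+|\lambda_0|^2},\qquad\mathcal K=\min\left\{\frac{\sqrt k}\delta,\ \sqrt{\frac{k+\sqrt{2k}/\eta}\delta}\right\}.$$
*Then*
$$c_1\frac{\sqrt k}{n\gamma}\max\Big\{1,\frac{\eta^2}{\sqrt\delta}\Big\}\ \le\ \kappa_w^{\mathbb R}(\lambda_0;\delta)\ \le\ \frac{15\,\mathcal K}{n\gamma}.\tag{21}$$
*For Example 1, we have $\kappa_w^{\mathbb R}(\lambda_0;\delta)\ge c_1\mathcal K/(n\gamma)$ for all $k$, $n\ge k+2$, $\lambda_0$, and $\delta$.*

*Proof.* Write $(E,F)=(G_E,G_F)/R$, where $G_E,G_F$ are independent standard real Gaussian matrices and $R$ is their joint Frobenius norm. Then $R^2\sim\chi^2(2n^2)$ is independent of $(E,F)$. By (6),
$$N=\frac{Y^*(G_E-\lambda_0G_F)X}{\sqrt{1+|\lambda_0|^2}}\sim\mathcal G(D,C),\qquad D=\frac{1+\lambda_0^2}{1+|\lambda_0|^2}\,\overline{Y^TY},\qquad C=X^TX .$$
Here $\|D\|\le\theta:=|1+\lambda_0^2|/(1+|\lambda_0|^2)$, and $1-\theta^2=\eta^2>0$. Let $\Lambda$ be as in Lemma 4. By (4) and (20),
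$$W:=n\gamma\,\sigma_{E,F}=\frac{nS}R=\frac{n|\omega|}{R|\alpha|}.$$
Both $W$ and $|\alpha|$ depend only on $(E,F)$, so they are independent of $R$.

*Upper bound.* Suppose that $\mathbb P(\alpha_\theta\le t)\le bt^j$ for all $t>0$. By (14),
$$\mathbb P(|\alpha|\le t)\le j\,\mathbb E\ln^+\frac{\mathrm e^{1/j}t}{|\alpha|}\le j\int_0^{\mathrm e^{1/j}t}bu^{j-1}\,\mathrm du=\mathrm e\,bt^j .$$
Lemma 4a) allows the choices $(b,j)=(\sqrt k,1)$ and $(b,j)=(\Lambda,2)$. For $T>0$, put $t=18^{1/4}/T$. Lemma 5 and Markov's inequality give
$$\mathbb P(S\ge T)\le\mathbb E\min\Big\{1,\frac{t^4}{|\alpha|^4}\Big\}=\int_0^1\mathbb P\big(|\alpha|\le tu^{-1/4}\big)\,\mathrm du\le\frac{\mathrm e\,bt^j}{1-j/4}.$$
Since $n\ge2$, Cantelli's inequality gives $\mathbb P(R\ge n)\ge1/2$. By independence,
$$\mathbb P(W\ge T)\le2\,\mathbb P(S\ge T)\le\min\Big\{\frac{15\sqrt k}T,\frac{48\Lambda}{T^2}\Big\}.\tag{22}$$
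Taking $T=15\mathcal K$ proves the upper bound.

*First lower bound.* Let $\Xi=\ln(W/\sqrt k)$. Lemma 6 and Jensen's inequality give $\mathbb E\Xi\ge-\ln4-\frac12\ln2$. By (22), $\mathbb E\max\{\Xi,0\}\le1+\ln15$. Hence $\mathbb E\max\{-\Xi,0\}<5.5$, and so $\mathbb P(\Xi\ge-11)>1/2$. It follows that
$$n\gamma\,\kappa_w^{\mathbb R}(\lambda_0;\delta)\ge\mathrm e^{-11}\sqrt k .\tag{23}$$

*Second lower bound.* Suppose that $u>0$ satisfies $\mathbb P(|\omega|\ge u\mid M)\ge1/\mathrm e$. Since $R$ is independent of $|\alpha|$ and $\mathbb P(R>4n)\le1/8$, we have
$$\mathbb P\Big(W\ge\frac u{4t}\Big)\ge\Big(\frac1{\mathrm e}-\frac18\Big)\mathbb P(|\alpha|\le t)\ge\frac15\,\mathbb P(|\alpha|\le t).\tag{24}$$

The choice $u=\eta/\sqrt2$ is always admissible. Indeed, by (9), $N$ has the law of $N''+\sqrt{1-\theta}\,G$, where $G$ is standard complex Gaussian and independent of $N''$. Given $N''$ and the first $k$ rows of $G$, the variable $\omega$ is a shifted circular Gaussian of variance $1-\theta\ge\eta^2/2$. A circular Gaussian gives the largest mass to a disk of fixed radius when the disk is centered at its mean. This proves admissibility.

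By (8), the density of $\widehat c$ is at least $1-\theta^2=\eta^2$. Hence $\mathbb P(|\alpha|\le t)\ge\eta^2kt^2/2$ for $kt^2\le1$. If $\delta\le\eta^2/20$, choose $t$ with $kt^2=20\delta/\eta^2$. The right-hand side of (24) is then at least $2\delta$, so
$$n\gamma\,\kappa_w^{\mathbb R}(\lambda_0;\delta)\ge\frac{\eta^2}{26}\sqrt{\frac k\delta}.$$
If $\delta>\eta^2/20$, then $\eta^2/\sqrt\delta\le\sqrt{20}$, and (23) suffices. This proves (21).

*Sharpness.* In Example 1, $|\alpha|$ has the law of $\alpha_\theta$ by Proposition 2a). The last row of $N$ is standard complex Gaussian and independent of $M$, so (24) holds with $u=1$.

The function $\min\{\sqrt k\,t,\Lambda t^2\}$ equals $\delta$ at $t=1/\mathcal K$. Take $t=10/(c_0\mathcal K)$. If $t\le1/\sqrt k$, then Lemma 4b) and (24) give $\mathbb P(W\ge c_0\mathcal K/40)\ge2\delta$, as required. Otherwise $\mathcal K<10\sqrt k/c_0$, and (23) gives the claim. ∎

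**Remark 2.** For fixed $\delta$, both sides of (21) have order $\sqrt k/(n\gamma)$, uniformly in the pencil and the eigenvalue. For fixed $\eta$, both have order $\sqrt{k/\delta}/(n\gamma)$, uniformly also in $\delta$. The upper bound has the order of the known complex bound as soon as $\eta\ge k^{-1/2}$. When $\eta$ and $\delta$ both tend to zero, the upper bound remains sharp, but we do not claim that the lower bound in (21) is best possible.

## 6 Conclusions

The three methods of [8, 9] can be run with real random matrices with a guarantee for every simple finite eigenvalue, real or not. With any fixed probability, the condition number grows by a factor $\mathcal O(k)$. The worst case is attained at a nonreal eigenvalue of a pencil whose minimal indices all vanish.

For unstructured real perturbations, $1/\gamma$ continues to govern the weak condition number of a nonreal eigenvalue. The worst-case dependence on the failure probability changes from $\delta^{-1/2}$ to $\delta^{-1}$ as the eigenvalue approaches the real axis.
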